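\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathfrak X}
\newcommand{\Y}{\mathfrak Y}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\hW}{\widehat W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\SP}{SP}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{Neural networks on strongly infinite-dimensional spaces}
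\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neural networks on a quasi-Polish space approximate, uniformly on compacts, every continuous map into a locally convex space. We ask which inputs keep this property when the outputs can be interpolated continuously but are not locally convex. It is sufficient that the compact sets of inputs have property $C$. We prove a necessary condition. There is a single Polish equiconnected space $\Y_*$ such that \emph{every} strongly infinite-dimensional compact metric space has a closed subset carrying a continuous $\Y_*$-valued map which no network with a finite-dimensional latent space and a continuous decoder can approximate. For each $0<p<1$, a single separable $p$-Banach space does the same for every compactum with a rationally essential map onto the Hilbert cube, for instance every countably infinite product of non-degenerate continua. Weakly infinite-dimensional compacta without property $C$ are not decided here. Finally, we characterize the separable metrizable outputs which admit, on every Tychonoff quasi-Polish input space, a universal architecture that is stable and has finitely many parameters.
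\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The universal approximation theorem of Cybenko \cite{Cybenko} concerns real functions on $\R^d$. Its extensions to infinite-dimensional inputs and outputs, from \cite{ChenChen} onwards, mostly follow one pattern: a network computes finitely many numbers from the input, and a decoder turns these numbers into an output. Galimberti \cite{Gal}, building on \cite{BDG}, found the natural generality for the first step. It works on every \emph{quasi-Polish} space, that is, whenever countably many continuous functions separate the inputs. For Tychonoff spaces he showed that no stable architecture with finitely many parameters can do with less.

The second step is easy for locally convex outputs, where one averages sample values with a partition of unity. Interpolation between samples makes sense much more generally: in any topological vector space, and in any \emph{equiconnected} space, meaning a space whose points are joined by paths that depend continuously on their endpoints and are constant when the endpoints agree. But repeated interpolation may now accumulate errors. Proposition 4.7 of \cite{Gal} asserts that universality nevertheless holds for all quasi-Polish inputs and all topological vector spaces. This cannot be so, in view of an example of Cauty \cite{Cauty}. (The projections used in \cite{Gal} need not map the compact set into itself.) The question of the right category of inputs is thus reopened as soon as the outputs are not locally convex.

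In this paper we show that a basic dichotomy of dimension theory governs this question. Classical arguments give universality on compact sets with property $C$, a class which contains all countable-dimensional compacta and consists of weakly infinite-dimensional ones. Our main result, Theorem \ref{thm: main}, goes in the opposite direction. We construct one Polish equiconnected space $\Y_*$ for which universality fails on a closed subset of \emph{every} strongly infinite-dimensional compactum, whatever the size of the network and whatever its continuous decoder. Thus, for a compact metric space $K$,
\[
\text{property }C\ \Longrightarrow\
\begin{array}{c}\text{universality on all closed subsets of }K\\ \text{for all metrizable equiconnected outputs}\end{array}
\ \Longrightarrow\ \begin{array}{c}\text{weak infinite-}\\ \text{dimensionality.}\end{array}
\]

For linear outputs we need the cohomological form of strong infinite-dimensionality. By Theorem \ref{thm: linear}, for each $0<p<1$ one separable $p$-Banach space $E_p$ defeats all such networks on a closed subset of every \emph{rationally essential} compactum. This determines the largest class of quasi-Polish spaces that is closed under closed subspaces and countable products and on which \cite[Proposition 4.7]{Gal} is valid: it consists of the spaces containing no non-degenerate continuum (Corollary \ref{cor: products}). Two cases are not settled. We make no claim about weakly infinite-dimensional compacta without property $C$, nor, for linear outputs, about strongly infinite-dimensional compacta that are not rationally essential.

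Lastly, we take up the suggestion in \cite[Section 5]{Gal} of an obstruction theorem for general targets. By Theorem \ref{thm: outputs}, a separable metrizable space admits stable, finitely parametrized universal architectures on all Tychonoff quasi-Polish inputs exactly when its compact subsets can be approximately encoded in Euclidean spaces and decoded from them. For $\Y_*$, for $E_p$, and even for the circle, there are therefore quasi-Polish inputs on which no such architecture exists.

\subsection{Related literature and comparison with other results}

Whether $C(K)\otimes E$ is dense in $C(K,E)$ is a question that goes back to Klee \cite{Klee}. The answer is positive for finite-dimensional $K$ \cite{Shuchat}, and finite dimension is also the hypothesis of Zappala's recent approximation theorem for non-locally convex spaces \cite{Zappala}. The use of property $C$ in such problems is due to Haver \cite{Haver} and Gresham \cite{Gresham}. Proposition \ref{prop: C} is their argument, written for networks.

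The closest negative result is Cauty's metric linear space which is not an absolute retract \cite{Cauty}. It is built on Dranishnikov's infinite-dimensional compactum of finite cohomological dimension \cite{Dranishnikov}, and it yields failure on inputs containing such a compactum. The difficulty in our setting is that $K$ is given: it may contain no arc, and nothing is assumed about its cohomology. The obstruction has to survive pull-back along an arbitrary essential map. To our knowledge, no such result was available for equiconnected or linear targets. We use neither \cite{Cauty} nor \cite{Dranishnikov}. The special case of Theorem \ref{thm: linear} in which $K$ is the Hilbert cube gives a negative answer to Klee's question for quasi-Banach spaces, described as open in \cite{Cabello}.

Several ingredients have classical models. Inverse sequences which stay essential while becoming trivial in low dimensions appear in Taylor's example \cite{Taylor}. Lemma \ref{lem: trivial}(b) is the fat wedge argument of Lusternik--Schnirelmann theory. The interpolation of step functions comes from Hartman and Mycielski \cite{HM}, and $E_p$ is a variant of the Lipschitz-free $p$-spaces of \cite{AK}. The input space in Section \ref{sec: necessity} uses almost disjoint branches of a tree, in the manner of Mr\'owka's spaces.

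\subsection{Outline} Section \ref{sec: prelim} collects the topological background, and Section \ref{sec: arch} describes the architectures. Section \ref{sec: main} contains the results on inputs, and Section \ref{sec: necessity} the characterization of outputs. The $p$-norm is constructed in the Appendix.

\section{Preliminaries}\label{sec: prelim}

\subsection{Notation and conventions}

\begin{itemize}
\item Maps are continuous, and $\simeq$ denotes homotopy. A compactum is a compact metrizable space, and a continuum is a connected compactum. The space $C(\X,\Y)$ carries the topology of uniform convergence on compacts.
\item $V=\ell^2(\N)$, $I=[-1,1]$ and $\cQ=I^\N$. We regard $\cQ$ as a subset of $V$ through $y\mapsto(y_i/i)_i$.
\item A space $\Y$ is \emph{equiconnected} if there is a map $\lambda:\Y\times\Y\times[0,1]\to\Y$ with $\lambda(y,z,0)=y$, $\lambda(y,z,1)=z$ and $\lambda(y,y,t)=y$.
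\item A $p$-Banach space is a real vector space which is complete for a $p$-norm: a subadditive function, positive off $0$, with $\norm{t\mu}=\abs t^p\norm\mu$.
\item A map from a closed subset of a metric space into a compact polyhedron extends to a neighborhood. Two maps into a compact polyhedron which are homotopic on a closed set are homotopic on a neighborhood of it. A null-homotopic map from a closed subset into a compact polyhedron extends to the whole space.
\item $\SP^q(X)$ is the space of unordered $q$-tuples $x_1+\dots+x_q$, and $qx=x+\dots+x$. Cohomology is \v Cech cohomology. We use the following consequence of the Dold--Thom theorem \cite[Section 4.K]{Hatcher}. If $(K,K')$ is a compact pair, $\varphi:(K,K')\to(S^d,*)$ is a map, and $q\varphi$ is null-homotopic in $\SP^q(S^d)$ relative to $K'$, then $\varphi^*=0$ on $H^d(S^d,*;\Q)$.
\end{itemize}

\subsection{A primer on infinite-dimensional compacta}

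A compactum $K$ has \emph{property $C$} if for every sequence of open covers $\mathcal U_1,\mathcal U_2,\dots$ there are families $\mathcal V_n$ of pairwise disjoint open sets, each set contained in a member of $\mathcal U_n$, such that $\bigcup_n\mathcal V_n$ covers $K$.

For a map $f=(f_1,f_2,\dots):K\to\cQ$ put $f^{(d)}=(f_1,\dots,f_d)$ and $K_d=(f^{(d)})^{-1}(\partial I^d)$.

\begin{definition}
The map $f$ is \textbf{essential} if for no $d$ the restriction $f^{(d)}:K_d\to\partial I^d$ extends to a map $K\to\partial I^d$. It is \textbf{rationally essential} if for every $d$ the induced map $H^d(I^d,\partial I^d;\Q)\to H^d(K,K_d;\Q)$ is non-zero. The compactum $K$ is \textbf{strongly infinite-dimensional} if it admits an essential map, and \textbf{weakly infinite-dimensional} otherwise. It is \textbf{rationally essential} if it admits a rationally essential map.
\end{definition}

Countable-dimensional compacta have property $C$, and compacta with property $C$ are weakly infinite-dimensional \cite[Chapter 6]{Engelking}. Rationally essential maps are essential.

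\begin{example}[Products of continua]\label{ex: products}
Let $C_1,C_2,\dots$ be non-degenerate continua, with surjections $f_i:C_i\to I$. Since $C_i$ is connected, $f_i^*$ is non-zero on $H^1(I,\partial I;\Q)$. By the K\"unneth formula, $\prod_iC_i$ is rationally essential. If the $C_i$ are pseudo-arcs, this compactum contains no arc.
\end{example}

\section{Architectures with a continuous decoder}\label{sec: arch}

Let $\X$ be quasi-Polish, with a continuous injection $F:\X\to V$ as in \cite{Gal}. Its compact subsets are metrizable, and subspaces and countable products of quasi-Polish spaces are quasi-Polish. Fix a bounded Lipschitz activation $\sigma:V\to V$ with the separating property of \cite{BDG}. The scalar networks of \cite{Gal} are the finite sums
\[
x\longmapsto\sum_j\langle\phi_j\circ\Pi_N,\sigma(\Pi_NA_j\Pi_NF(x)+\Pi_Nb_j)\rangle ,
\]
where $\phi_j\in V'$, $A_j\in\mathcal L(V)$, $b_j\in V$, and $\Pi_N$ is the projection onto the first $N$ coordinates. We need only two facts about them. They are dense in $C(K)$ for every compact $K\subset\X$ \cite[Corollary 4.4]{Gal}, and they depend continuously on their finitely many parameters \cite[Lemma 5.2]{Gal}.

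A \textbf{decoded network} from $\X$ to $\Y$ is a map $D\circ(\mathcal N_1,\dots,\mathcal N_n)$, where the $\mathcal N_i$ are scalar networks and $D:\R^n\to\Y$ is continuous. If $\Y$ is a topological vector space and $D$ is linear, we obtain the \textbf{vector networks} of \cite{Gal}. Our negative results apply to the following larger class.

\begin{definition}
A map $h:A\to\Y$ is \textbf{finite-dimensional} if $h=D\circ e$, where $\Omega$ is an open subset of some $\R^n$ and $e:A\to\Omega$, $D:\Omega\to\Y$ are continuous.
\end{definition}

\section{Main results}\label{sec: main}

We state the three results on inputs together. The first one is classical in substance.

\begin{proposition}\label{prop: C}
Let $\X$ be a quasi-Polish space whose compact subsets have property $C$. Then decoded networks are dense in $C(\X,\Y)$ for every metrizable equiconnected $\Y$, and vector networks are dense in $C(\X,E)$ for every topological vector space $E$.
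\end{proposition}

\begin{theorem}\label{thm: main}
There are a complete separable equiconnected metric space $(\Y_*,d)$ and $\varepsilon>0$ with the following property. Every strongly infinite-dimensional compactum $K$ has a closed subset $A$ and a map $g:A\to\Y_*$ such that
\[
\sup_{a\in A}d(g(a),h(a))\ge\varepsilon\quad\text{for every finite-dimensional }h:A\to\Y_* .
\]
In particular, if $\X$ is quasi-Polish and decoded networks are dense in $C(A,\Y_*)$ for every closed $A\subset\X$, then all compact subsets of $\X$ are weakly infinite-dimensional.
\end{theorem}

\begin{theorem}\label{thm: linear}
For every $0<p<1$ there are a separable $p$-Banach space $E_p$ and $\varepsilon>0$ with the following property. Every rationally essential compactum $K$ has a closed subset $A$ and a map $g:A\to E_p$ such that $\sup_{a\in A}\norm{g(a)-h(a)}\ge\varepsilon$ for every finite-dimensional $h:A\to E_p$.
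\end{theorem}

\begin{corollary}\label{cor: products}
Let $\X$ be quasi-Polish and $0<p<1$. The following are equivalent:
\begin{enumerate}
\item vector networks are dense in $C(A,E)$ for all closed $A\subset\X^\N$ and all topological vector spaces $E$;
\item decoded networks are dense in $C(A,E_p)$ for all closed $A\subset\X^\N$;
\item $\X$ contains no non-degenerate continuum.
\end{enumerate}
\end{corollary}
\begin{proof}
Clearly (1) implies (2). Theorem \ref{thm: linear} and Example \ref{ex: products} show that (2) implies (3). Under (3), the compact subsets of $\X^\N$ are zero-dimensional, so Proposition \ref{prop: C} gives (1).
\end{proof}

\subsection{Universal approximation under property $C$}

\begin{proof}[Proof of Proposition \ref{prop: C}]
Let $K\subset\X$ be compact, $g:K\to\Y$ a map and $\varepsilon_0>0$. By compactness there are $\varepsilon_0>\varepsilon_1>\cdots>0$ such that, if $y',y''$ are within $\varepsilon_n$ of $y\in g(K)$, then $\lambda(y',y'',t)$ is within $\varepsilon_{n-1}$ of $y$ for all $t$. Property $C$ gives finite families $\mathcal V_1,\dots,\mathcal V_r$ of disjoint non-empty open sets which together cover $K$, with $\diam g(U)<\varepsilon_n$ for $U\in\mathcal V_n$. List their members as $U_1,\dots,U_N$, beginning with $\mathcal V_r$ and ending with $\mathcal V_1$. Pick $y_i\in g(U_i)$ and maps $a_i:K\to[0,1]$ vanishing off $U_i$, with $\max_ia_i\equiv1$. For $t\in[0,1]^N$ put
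\[
z_0=y_1,\qquad z_i=\lambda(z_{i-1},y_i,t_i),\qquad D(t)=z_N,
\]
and extend $D$ to $\R^N$ by truncating the coordinates.

Let $t=a(x)=(a_i(x))_i$. Some $t_i$ equals $1$, say with $U_i\in\mathcal V_n$, and then $z_i$ is within $\varepsilon_n$ of $g(x)$. Afterwards there is at most one non-trivial step for each of $\mathcal V_{n-1},\dots,\mathcal V_1$, in this order. Hence $D(a(x))$ is within $\varepsilon_0$ of $g(x)$. Since $D$ is uniformly continuous, the $a_i$ may be replaced by scalar networks.

In a topological vector space, use linear interpolation and circled neighborhoods with $O_n+O_n\subset O_{n-1}$. Then $D\circ a=\sum_ic_iy_i$ with $c_i\in C(K)$, and we approximate the $c_i$ by scalar networks.
\end{proof}

\subsection{A test compactum}

Both theorems rest on a multiplication on $S^2\vee S^3$ for which $S^3$ is absorbing, although no iterated product can be deformed into $S^3$. Products and quotients in this subsection carry their compactly generated topologies.

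Let $G=S^3$ be the group of unit quaternions. Let $\cP$ be the group of paths $\gamma:[0,1]\to G$ with $\gamma(0)=1$ under pointwise multiplication, and let $\Gamma\subset\cP$ be the subgroup of loops. Attach $S^2\times\cP$ to $G$ along the map $(*,\gamma)\mapsto\gamma(1)$, and call the result $\hW$. It has a projection and a right action of $\cP$,
\[
\pi:\hW\to G,\quad\pi[v,\gamma]=\gamma(1),\qquad[v,\gamma]\alpha=[v,\gamma\alpha].
\]
As $\cP$ contracts to $1$, the space $S^2\times\cP$ strongly deformation retracts onto $(S^2\times\{1\})\cup(\{*\}\times\cP)$. So there is a deformation retraction $r$ of $\hW$ onto
\[
W=(S^2\times\{1\})\cup G=S^2\vee S^3 .
\]

The fiber $R=\pi^{-1}(1)$ is $S^2\wedge\Gamma_+$, where $\Gamma_+$ is $\Gamma$ with a disjoint base point. By James' theorems \cite[Sections 3.C, 4.I, 4.J]{Hatcher}, the Pontryagin ring of $\Gamma=\Omega S^3$ is $\Z[x]$ with $\deg x=2$, and $R$ is homotopy equivalent to $\bigvee_{i\ge0}S^{2i+2}$. The $i$-th sphere carries the class $\iota x^i$, where $\iota$ generates $H_2(S^2)$. Choose a based map $\theta:S^2\wedge S^2\to R$ carrying the fundamental class to $\iota x$. Define a product on $\hW$ by
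\[
[v,\gamma]\star[v',\gamma']=\theta(v\wedge v')\,\gamma\gamma' .
\]
It is well defined and continuous, and
\begin{equation}\label{eq: absorbing}
\pi(a\star b)=\pi(a)\pi(b),\qquad a\star b\in G\ \text{ if }a\in G\text{ or }b\in G .
\end{equation}
It restricts to a map $R\wedge R\to R$ which sends $\iota x^i\otimes\iota x^j$ to $\iota x^{i+j+1}$.

For $n$ a power of two, define $\hat m_n:W^n\to\hW$ and $m_n:W^n\to W$ by $\hat m_1(a)=m_1(a)=a$ and
\[
\hat m_{2n}(a,b)=\hat m_n(a)\star\hat m_n(b),\qquad m_{2n}(a,b)=r\big(m_n(a)\star m_n(b)\big).
\]
Then $m_n\simeq\hat m_n$ in $\hW$. The test compactum is the inverse limit
\[
L=\varprojlim\big(W\leftarrow W^2\leftarrow W^4\leftarrow\cdots\big),
\]
where each bonding map applies $m_2$ to consecutive pairs. Its points are sequences $(w_0,w_1,\dots)$ with $w_k\in W^{2^k}$, and we also write $w_k$ for the $k$-th projection. Realize $W$ in $(-1,1)^7$ as the union of two round spheres through the origin, lying in $\R^3\times\{0\}$ and $\{0\}\times\R^4$. Listing all coordinates, we get $L\subset\cQ\subset V$.

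Let $\hW_q\subset\SP^q(\hW)$ consist of the tuples whose entries have the same image under $\pi$. The projection $\pi$ and the action of $\cP$ extend to $\hW_q$. The product extends by distributivity to $\hW_q\times\hW_{q'}\to\hW_{qq'}$. By \eqref{eq: absorbing}, the subspaces $qG=\{qa;\ a\in G\}$ are absorbing.

\begin{definition}
A map $\varphi:P\to W$ on a metrizable space is \textbf{$q$-trivial} if $q\varphi:P\to\hW_q$ is homotopic to a map into $qG$.
\end{definition}

This property is preserved by homotopy and by precomposition, and null-homotopic maps are $1$-trivial. Only $q=1$ is needed for Theorem \ref{thm: main}. We denote by $c:(S^2)^n\to S^{2n}$ the quotient map onto the smash product.

\begin{lemma}\label{lem: trivial}
Let $P$ be metrizable and let $n$ be a power of two.
\begin{enumerate}
\item[(a)] If $\tau:\tilde P\to P$ is a surjective covering with at most $N$ sheets and $\varphi\circ\tau$ is $q$-trivial, then $\varphi$ is $(q\cdot N!)$-trivial.
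\item[(b)] Let $\varphi_1,\dots,\varphi_n:P\to W$ be maps. If $U_1,\dots,U_n$ is an open cover of $P$ and each $\varphi_i|_{U_i}$ is $q$-trivial, then $m_n(\varphi_1,\dots,\varphi_n)$ is $q^n$-trivial.
\item[(c)] If $\psi:P\to(S^2)^n\subset W^n$ is a map and $m_n\circ\psi$ is $q$-trivial, then $q(c\circ\psi)$ is null-homotopic in $\SP^q(S^{2n})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_t$ be a homotopy in $\hW_q$ which ends in $qG$. Multiply $H_t(z)$ on the right by the path
\[
s\longmapsto\pi(H_{st}(z))^{-1}\pi(H_0(z)).
\]
The new homotopy has the same initial map, still ends in $qG$, and is \emph{vertical}: its projection to $G$ does not depend on $t$.

(a) Take a vertical homotopy for $q(\varphi\circ\tau)$. Over a point $z$ with $k$ preimages, add its values at these preimages, each repeated $N!/k$ times. They all project to $\pi(\varphi(z))$, so the sum is the required homotopy in $\hW_{q\cdot N!}$.

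(b) Choose maps $a_i:P\to[0,1]$ with closed support in $U_i$ and $\max_ia_i\equiv1$. Running the $i$-th homotopy up to time $a_i(z)$ deforms $q\varphi_i$ on all of $P$. Multiply the $n$ resulting homotopies, bracketed as in $\hat m_n$. The product starts at $q^n\hat m_n(\varphi_1,\dots,\varphi_n)$. At the final time and at each point, one factor lies in $qG$, so the product lies in $q^nG$.

(c) On $(S^2)^n$ we have $\hat m_n=\theta_n\circ c$, where $\theta_n:S^{2n}\to R$ carries the fundamental class to $\iota x^{n-1}$. The splitting of $R$ gives a based map $\kappa:R\to S^{2n}$ with $\kappa\circ\theta_n\simeq\mathrm{id}$. A vertical homotopy from $q(\hat m_n\circ\psi)$ into $qG$ is a null-homotopy in $\SP^q(R)$. Compose it with $\SP^q(\kappa)$.
\end{proof}

Next we transplant $L$ into an arbitrary strongly infinite-dimensional compactum.

\begin{proposition}\label{prop: transplant}
Let $f:K\to\cQ$ be a map on a compactum, $A=f^{-1}(L)$ and $g=f|_A$. Suppose that $w_0\circ g\simeq\varphi\circ e$, where $P$ is an open subset of a Euclidean space, $e:A\to P$ is a map and $\varphi:P\to W$ is $q$-trivial. Then $f$ is not rationally essential. If $q=1$, then $f$ is not essential.
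\end{proposition}
\begin{proof}
For $k\ge0$ let $n=2^k$ and $d=7(2n-1)$. Let $L_k\subset(-1,1)^d$ be the set of tuples $(w_0,\dots,w_k)$ compatible with the bonding maps. The compact sets $A_k=(f^{(d)})^{-1}(L_k)$ decrease to $A$. Hence, for large $k$, the map $e$ extends to $A_k\to P$ and $w_0\circ f\simeq\varphi\circ e$ on $A_k$. Fix such a $k$. Then $w_0\circ f$ is $q$-trivial on $A_k$.

Let $T=\{w\in L_k;\ w_k\in(S^2)^n\}$, and identify $T$ with $(S^2)^n$ through $w_k$. On $T$ we have $w_0=m_n(w_k)$. By Lemma \ref{lem: trivial}(c), $q(c\circ f^{(d)})$ is null-homotopic on $(f^{(d)})^{-1}(T)$.

The set $T$ is the graph of a continuous map over $(S^2)^n\subset\R^{7n}$, and this submanifold has trivial normal bundle. So $T$ has a neighborhood $T\times\R^{d-2n}$ in $(-1,1)^d$. Extend $c$ to it by the projection onto $T$. Since $\SP^q(S^{2n})$ is a connected compact polyhedron, there is a closed ball $B\subset\R^{d-2n}$ about $0$ such that $q(c\circ f^{(d)})$ is homotopic to the base point on $(f^{(d)})^{-1}(T\times B)$. Define
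\[
\Psi:(I^d,\partial I^d)\to\big(S^{2n}\wedge(B/\partial B),*\big)=(S^d,*)
\]
by $\Psi(w,b)=c(w)\wedge b$ on $T\times B$ and $\Psi=*$ elsewhere. This map has degree $\pm1$. Smashing the last homotopy with the coordinate $b$, we see that $q(\Psi\circ f^{(d)})$ is null-homotopic in $\SP^q(S^d)$ relative to $K_d$. Hence $(f^{(d)})^*$ vanishes on $H^d(I^d,\partial I^d;\Q)$, and $f$ is not rationally essential.

Now let $q=1$. Define $\Psi':\partial I^{d+1}\to S^d$ to be $\Psi$ on the face $I^d\times\{1\}$ and $*$ on the other faces. It has degree $\pm1$, so it is a homotopy equivalence. Use the relative null-homotopy on $\{f_{d+1}=1\}$ and the constant one on $K_d\cup\{f_{d+1}=-1\}$. This shows that $\Psi'\circ f^{(d+1)}$ is null-homotopic on $K_{d+1}$. Thus $f^{(d+1)}:K_{d+1}\to\partial I^{d+1}$ is null-homotopic, and it extends over $K$.
\end{proof}

We must now show that finite-dimensional approximations produce trivial maps. Given powers of two $M_1,M_2,\dots$, put $B_0=W$ and $B_j=W^{M_1\cdots M_j}$. Let $b_j:B_j\to B_{j-1}$ be the composite bonding map; it applies $m_{M_j}$ to consecutive groups of coordinates. Write $L[\rho]$ for the open $\rho$-neighborhood of $L$ in $V$. Since the $B_j$ are compact polyhedra, there are radii $1\ge\rho_0>\rho_1>\cdots>0$ and extensions $\beta_j:L[\rho_j]\to B_j$ of the projections $L\to B_j$ such that
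\begin{equation}\label{eq: beta}
b_j\circ\beta_j\simeq\beta_{j-1}\quad\text{on }L[\rho_j].
\end{equation}
We call these the radii and maps \emph{associated with} $(M_j)$.

\begin{lemma}\label{lem: descent}
Let $P_1,\dots,P_J$ be smooth manifolds of dimension less than $M_J$, with maps $u_j:P_j\to L[\rho_j]$ and $\tau_j:P_{j+1}\to P_j$. Assume for every $j<J$ that
\begin{enumerate}
\item $P_{j+1}$ is a disjoint union of at most $M_j$ open pieces, $\tau_j$ makes each piece a covering with boundedly many sheets of an open subset of $P_j$, and these subsets cover $P_j$;
\item for $z\in P_{j+1}$, the segment from $u_{j+1}(z)$ to $u_j(\tau_jz)$ lies in $L[\rho_j]$.
\end{enumerate}
Then $\beta_0\circ u_1$ is $q$-trivial for some $q$. If all the coverings have one sheet, it is $1$-trivial.
\end{lemma}
\begin{proof}
We show by downward induction that each $W$-valued coordinate of $\beta_{j-1}\circ u_j$ is $q_j$-trivial for some $q_j$. By \eqref{eq: beta} and Lemma \ref{lem: trivial}(b), it suffices to cover $P_j$ by $M_j$ open sets on each of which all coordinates of $\beta_j\circ u_j$ are $q'$-trivial. Then $q_j=(q')^{M_j}$ works.

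For $j=J$, triangulate $P_J$. For each $i\le\dim P_J$, take the open stars, in the barycentric subdivision, of the barycenters of the $i$-simplices. These stars are disjoint and contractible, so every map from their union into $W$ is $1$-trivial. The resulting $\dim P_J+1\le M_J$ unions cover $P_J$. Thus $q_J=1$.

For $j<J$, (2) gives $\beta_j\circ u_j\circ\tau_j\simeq\beta_j\circ u_{j+1}$, and the coordinates of the latter map are $q_{j+1}$-trivial. By Lemma \ref{lem: trivial}(a), the open sets in (1) have the required property with $q'=q_{j+1}\cdot N!$, where $N$ bounds the number of sheets.
\end{proof}

\subsection{The target space is equiconnected}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\rho_j,\beta_j$ be associated with $M_j=2^{j+1}$.

\emph{The space.} For $j\ge1$, divide $[0,1)$ into $4^{j-1}$ equal half-open intervals, the \emph{cells of level $j$}. For $u\in L^1([0,1);V)$ and a cell $\Delta$, let $u_\Delta$ be the mean of $u$ over $\Delta$, and let $\osc_\Delta u$ be the mean of $\norm{u-u_\Delta}$ over $\Delta$. Put
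\[
\omega_j(u)=\sum_{\Delta\text{ of level }j}\abs\Delta\min\Big\{1,\frac8{\rho_j}\osc_\Delta u\Big\},\qquad
\norm u_*=\norm u_{L^1}+\sup_{j\ge1}2^j\omega_j(u).
\]
Each $\omega_j$ is even, subadditive and continuous on $L^1$, and does not change when a constant is added to $u$. Hence $d(u,v)=\norm{u-v}_*$ is a complete metric on $\{u;\ \norm u_*<\infty\}$. A step function with at most $k$ jumps has $\omega_j\le k4^{1-j}$. So its gauge is finite, and for such functions, with $k$ fixed, $L^1$-convergence implies $d$-convergence.

Let $\Y_*$ be the $d$-closure of the set of $L$-valued step functions. It is complete and separable, its elements take values in $L$ almost everywhere, and the constants form an isometric copy of $L$.

Let $C_tu=\mathbf 1_{[0,t)}u$. The point $t$ cuts at most one cell of each level, so $\omega_j(C_tu)\le\omega_j(u)+4^{1-j}$. Also $\omega_j(C_tu)\le16\rho_j^{-1}\norm u_{L^1}$. Using the first bound for large $j$ and the second for small $j$, we get $\sup_t\norm{C_tu}_*\to0$ as $\norm u_*\to0$. Therefore
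\[
\lambda(u,v,t)=u+C_t(v-u)
\]
is uniformly continuous in $(u,v)$, uniformly in $t$. If $u,v$ are $L$-valued step functions, then so is $\lambda(u,v,t)$, and it depends continuously on $t$. By density, $\lambda$ is a continuous map $\Y_*\times\Y_*\times[0,1]\to\Y_*$. Thus $\Y_*$ is equiconnected.

\emph{The obstruction.} Put $\varepsilon=\rho_0$. Let $f:K\to\cQ$ be essential, $A=f^{-1}(L)$, and $g=f|_A:A\to L\subset\Y_*$. Suppose that $d(D(e(a)),g(a))<\varepsilon$ on $A$, where $e:A\to\Omega\subset\R^n$ and $D:\Omega\to\Y_*$. Then $e(A)$ lies in the open set
\[
P=\{z\in\Omega;\ \sup\nolimits_j2^j\omega_j(Dz)<1\}.
\]
Choose $J$ with $M_J>n$. Call a cell $\Delta$ of level $j$ \emph{good} for $z$ if $\osc_\Delta(Dz)<\rho_j/8$. For $z\in P$, the other cells of level $j$ have total length less than $2^{-j}$. So there is a nested chain of good cells of levels $1,\dots,J$.

Let $P_\Delta$ be the open set of those $z\in P$ for which $\Delta$ belongs to such a chain. Let $P_j$ be the disjoint union of the $P_\Delta$ over the cells of level $j$, and put $u_j(z)=(Dz)_\Delta$ on $P_\Delta$. Then $P_1=P$. For $j<J$, each $P_\Delta$ is the union of the four sets $P_{\Delta'}$, where $\Delta'$ is a quarter of $\Delta$. The inclusions $P_{\Delta'}\subset P_\Delta$ define $\tau_j$. Sorting the cells $\Delta'$ by their position in $\Delta$ splits $P_{j+1}$ into four one-sheeted pieces. Moreover, for $z\in P_{\Delta'}$,
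\[
\operatorname{dist}((Dz)_\Delta,L)\le\osc_\Delta(Dz)<\rho_j/8,\qquad
\norm{(Dz)_{\Delta'}-(Dz)_\Delta}\le4\osc_\Delta(Dz)<\rho_j/2 ,
\]
and the first bound also holds at level $J$. By Lemma \ref{lem: descent}, $\beta_0\circ u_1:P\to W$ is $1$-trivial.

Finally, $\norm{u_1(e(a))-g(a)}<\rho_0$, so the linear homotopy gives $w_0\circ g=\beta_0\circ g\simeq\beta_0\circ u_1\circ e$. This contradicts Proposition \ref{prop: transplant}.
\end{proof}

\subsection{The target space is a $p$-Banach space}

In a vector space, the two points entering a midpoint cannot be told apart. Accordingly, cells will be replaced by unlabeled clusters of sample points, and coverings with several sheets will appear. This is the reason for the rational hypothesis. The next lemma, proved in the Appendix, provides the sample points.

\begin{lemma}\label{lem: heavy}
For $0<p<1$ there are positive integers $N_j\to\infty$, $j\ge1$, depending only on $p$, with the following property. For all $\sigma_0,\sigma_1,\ldots\in(0,1]$ there are a separable $p$-Banach space $E$, a map $\delta:L\to E$, a number $\varepsilon>0$ and sets $H_j(\mu)\subset L$, for $j\ge0$ and $\mu\in E$, such that $\{\mu;\ s\in H_j(\mu)\}$ is open for all $s$ and $j$, and such that $\norm{\mu-\delta(y)}<\varepsilon$ implies:
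\begin{enumerate}
\item $H_0(\mu)\cap\dots\cap H_J(\mu)\ne\emptyset$ for every $J$;
\item all points of $H_0(\mu)$ are at distance at most $2\sigma_0$ from $y$;
\item for $j\ge1$, a subset of $H_j(\mu)$ with mutual distances greater than $4\sigma_j$ has at most $N_j$ points.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm: linear}]
Take powers of two $M_j\ge N_{j+1}(N_{j+1}+1)$, with associated $\rho_j,\beta_j$. Then choose the $\sigma_j$ so that
\[
4\sigma_0<\rho_1,\qquad 24\cdot7^{N_j}\sigma_j<\rho_j\quad(j\ge1).
\]
Let $E_p=E$, $\delta$ and $\varepsilon$ be given by Lemma \ref{lem: heavy}. Let $f:K\to\cQ$ be rationally essential, $A=f^{-1}(L)$ and $g=\delta\circ f|_A$. Suppose that $\norm{D(e(a))-g(a)}<\varepsilon$ on $A$, where $e:A\to\Omega\subset\R^n$ and $D:\Omega\to E_p$. Choose $J$ with $M_J>n$.

For $s\in L$, let $O_s$ be the open set of those $z\in\Omega$ for which $Dz$ is at distance less than $\varepsilon$ from $\delta(L)$ and $s\in H_j(Dz)$ for all $j\le J$. There is a finite set $S\subset L$ such that $P_1=\bigcup_{s\in S}O_s$ contains $e(A)$. A partition of unity subordinate to this cover assigns continuously to each $z\in P_1$ a probability measure $\nu_1(z)$ on $S$. Its support has diameter less than $\rho_1$, and it satisfies the bounds of Lemma \ref{lem: heavy}(3) for $j\le J$.

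We construct inductively $n$-manifolds $P_j$, maps $\tau_j$ as in Lemma \ref{lem: descent}(1), and continuous families $\nu_j$ of probability measures on $S$, indexed by $P_j$, with
\begin{equation}\label{eq: supports}
\diam\supp\nu_j(z)<\rho_j,\qquad\supp\nu_{j+1}(z)\subset\supp\nu_j(\tau_jz).
\end{equation}
Suppose that $P_j$ and $\nu_j$ are given, with $j<J$, and write $N=N_{j+1}$. Consider the $N(N+1)$ pairs
\[
(\ell,t)=\big(7^i\cdot4\sigma_{j+1},\,(2N)^{-k}\big),\qquad0\le i<N,\quad1\le k\le N+1.
\]
For such a pair, call a non-empty set $C\subset S$ \emph{admissible} at $z\in P_j$ if
\begin{itemize}
\item its points are more than $6\ell$ apart;
\item each closed ball $B(s,\ell)$, $s\in C$, has $\nu_j(z)$-mass greater than $t$;
\item the complement of the union of these balls has mass less than $t$.
\end{itemize}
This holds on an open set $U_C\subset P_j$. Put $U_{\ell,t}=\bigcup_CU_C$.

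\emph{The sets $U_{\ell,t}$ cover $P_j$.} The support of $\nu_j(z)$ is covered by at most $N$ balls of radius $\ell=4\sigma_{j+1}$ with centers in $S$. If two centers are within $6\ell$ of each other, delete one of them and multiply $\ell$ by $7$. After fewer than $N$ steps the centers are more than $6\ell$ apart, and the balls still cover the support. For one of the $N+1$ values of $t$, no ball has mass in $(t/(2N),t]$. Keep the balls of mass greater than $t$. There is at least one, since $t<1/N$, and the others have total mass at most $t/2$.

\emph{The coverings.} Fix $(\ell,t)$, and let $C,C'$ be admissible at the same point. Each ball of either family has mass greater than $t$, so it meets a ball of the other family. Hence being at distance at most $2\ell$ defines a bijection between $C$ and $C'$. For three sets admissible at one point these bijections are compatible, by the separation $6\ell$. They therefore glue the products $U_C\times C$ into a covering of $U_{\ell,t}$ with fewer than $1/t$ sheets. Let $P_{j+1}$ be the disjoint union of these coverings.

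Take a partition of unity $(\chi_C)$ on $U_{\ell,t}$ subordinate to $(U_C)$. At the point represented by $(z,s)\in U_C\times C$, put
\[
\nu_{j+1}=\sum_{C'}\chi_{C'}(z)\,\nu_j(z)\big(\,\cdot\mid B(s',\ell)\big),
\]
where the sum runs over the sets $C'$ admissible at $z$, the point $s'\in C'$ corresponds to $s$, and the bar denotes conditioning. This is well defined and continuous. Its support lies in $\supp\nu_j(z)\cap B(s,3\ell)$, and $6\ell<\rho_{j+1}$. So \eqref{eq: supports} holds.

\emph{Conclusion.} Let $u_j(z)\in V$ be the barycenter of $\nu_j(z)$. By \eqref{eq: supports}, both $u_{j+1}(z)$ and $u_j(\tau_jz)$ belong to the convex hull of $\supp\nu_j(\tau_jz)$, which lies in $L[\rho_j]$. By Lemma \ref{lem: descent}, $\beta_0\circ u_1$ is $q$-trivial for some $q$. By Lemma \ref{lem: heavy}(2), $\norm{u_1(e(a))-f(a)}\le2\sigma_0<\rho_0$ for $a\in A$. Hence $w_0\circ f|_A\simeq\beta_0\circ u_1\circ e$, which contradicts Proposition \ref{prop: transplant}.
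\end{proof}

\section{On the necessity of a finite-dimensional latent space}\label{sec: necessity}

One might hope to escape the previous theorems by giving up the latent space. Following \cite[Section 5]{Gal}, we call a \textbf{stable architecture} from $\X$ to $\Y$ any countable collection of continuous maps $\Theta\to C(\X,\Y)$, each defined on a subset $\Theta$ of a Euclidean space. It is \textbf{universal} if the union of their images is dense. No functional form is prescribed. The next result shows that this freedom gives no new output spaces, if all quasi-Polish inputs are to be allowed.

\begin{theorem}\label{thm: outputs}
For a non-empty separable metric space $(\Y,d)$, the following are equivalent:
\begin{enumerate}
\item for every Tychonoff quasi-Polish space $\X$, there is a universal stable architecture from $\X$ to $\Y$;
\item for every compact $K\subset\Y$ and $\varepsilon>0$, there are $n$ and maps $e:K\to\R^n$, $D:\R^n\to\Y$ with $d(D(e(y)),y)<\varepsilon$ on $K$;
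\item there is a sequence of decoders $D_k:\R^{n_k}\to\Y$ such that, for every quasi-Polish $\X$, the networks decoded by the $D_k$ are dense in $C(\X,\Y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (2), and take a countable dense subset of each of the separable spaces $C(\R^n,\Y)$. Given $g\in C(\X,\Y)$ and a compact $K\subset\X$, apply (2) to $g(K)$. Approximate $D$ by one of the chosen decoders on a compact neighborhood of $e(g(K))$, and approximate $e\circ g$ by scalar networks on $K$. This proves (3). Since scalar networks depend continuously on their parameters, (3) implies (1).

Suppose now that (2) fails for $K$ and $\varepsilon$. Embed $K$ also in $\cQ$. Then
\begin{equation}\label{eq: bad}
\text{for every map }u:\cQ\to\Y\text{ there is }y\in K\text{ with }d(u(y),y)\ge\varepsilon .
\end{equation}
Otherwise, composing $u$ with the projection onto sufficiently many coordinates would give (2).

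Let $T$ be the set of finite binary words. Give $T\cup2^\N$ its usual compact metrizable topology, in which the initial segments $b|i$ of $b\in2^\N$ converge to $b$. List all functions $T\to K$ as $(\kappa_b)_{b\in2^\N}$, and fix $y_0\in K$. On the set
\[
\X=(T\times\cQ)\cup(2^\N\times K)
\]
define $g_b:\X\to K$ by $g_b(b,y)=y$, by $g_b(b|i,\cdot)=\kappa_b(b|i)$, and by $g_b=y_0$ elsewhere. Give $\X$ the weakest topology for which all the $g_b$ and the inclusion into $(T\cup2^\N)\times\cQ$ are continuous. Then $\X$ is Tychonoff and quasi-Polish, and the slices $\{t\}\times\cQ$ and $\{b\}\times K$ keep their usual topologies.

A universal stable architecture would give a dense sequence $(u_n)$ in $C(\X,\Y)$, because the parameter sets are separable. Let $i\mapsto n(i)$ take every value infinitely often. By \eqref{eq: bad}, for each word $t$ of length $i$ we can choose $\kappa(t)\in K$ with
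\[
d\big(u_{n(i)}(t,\kappa(t)),\kappa(t)\big)\ge\varepsilon .
\]
Then $\kappa=\kappa_b$ for some $b$. Fix $n$. Along a subsequence of the indices $i$ with $n(i)=n$, the points $\kappa(b|i)$ converge to some $y\in K$. Along it, $(b|i,\kappa(b|i))\to(b,y)$ in $\X$: the values of $g_b$ tend to $y$, and those of any other $g_{b'}$ are eventually $y_0$. Hence $d(u_n(b,y),g_b(b,y))\ge\varepsilon$. So no $u_n$ approximates $g_b$ within $\varepsilon$ on the compact set $\{b\}\times K$, and (1) fails.
\end{proof}

Theorems \ref{thm: main} and \ref{thm: linear}, applied to $\cQ$, show that $\Y_*$ and $E_p$ violate (2). So does the circle, since a self-map close to the identity cannot factor through $\R^n$. For each of these outputs there is thus a quasi-Polish input space on which no stable architecture is universal.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem: heavy}]
Put $\eta_0=1/2$. For $j\ge1$ let $c_j=2^{j+1}$, choose $a_j\in(0,1]$ with $a_j^{1-p}c_j\le\eta_{j-1}/4$, and set
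\[
k_j=c_ja_j^{-p},\qquad\eta_j=\frac{\eta_{j-1}}{8k_j},\qquad N_j=\big\lceil2c_j^{1/p}/\eta_j\big\rceil .
\]
These numbers depend only on $p$, and $N_j\to\infty$. Given the $\sigma_j$, put
\[
\Lambda_j=\sum_{i=0}^j\frac2{\sigma_i},\qquad\Lambda_j'=\frac{4\Lambda_jc_j^{1/p}}{\eta_j},\qquad\varepsilon=(2\Lambda_0)^{-p}.
\]

\emph{The space.} For a finitely supported signed measure $\mu$ on $L$, let $\abs\mu_p=\sum_s\abs{\mu(\{s\})}^p$. Let $\norm\mu_0$ be the supremum of $\abs{\langle\mu,\varphi\rangle}$ over all functions with $\abs\varphi\le1$ and $\Lip\varphi\le1$. Define
\[
\norm\mu=\sum_{j\ge1}2^{-j}\inf_\nu\Big\{\abs\nu_p+\big(\Lambda_j'\norm{\mu-\nu}_0\big)^p\Big\},
\]
where $\nu$ ranges over the finitely supported signed measures. This is a $p$-norm, and $\norm\mu_0^p\le\norm\mu\le\abs\mu_p$. Let $E$ be the completion. The gauge $\norm\cdot_0$ and the pairing with Lipschitz functions extend continuously to $E$.

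Let $\delta(y)$ be the Dirac measure at $y$. For $\delta(y)-\delta(y')$, the $j$-th infimum is at most $\min\{2,(\Lambda_j'\norm{y-y'})^p\}$. So $\delta$ is continuous and $E$ is separable.

Call $\varphi:L\to[0,1]$ a \emph{$j$-test} for $\mu\in E$ if
\[
\Lip\varphi\le\Lambda_j,\qquad\diam\{\varphi>0\}\le2\sigma_j,\qquad\abs{\langle\mu,\varphi\rangle}>\eta_j .
\]
Let $H_j(\mu)$ be the set of points at which some $j$-test for $\mu$ is positive. The condition $s\in H_j(\mu)$ is open in $\mu$.

From now on let $\norm{\mu-\delta(y)}<\varepsilon$. Then $\norm\mu<2$. For $j\ge1$, take a finitely supported $\mu'$ with $\norm{\mu'}<2$ and $\norm{\mu-\mu'}_0<\eta_j/(4\Lambda_j)$. The $j$-th infimum for $\mu'$ is less than $c_j$. This gives a finitely supported $\nu_j$ with
\begin{equation}\label{eq: nu}
\abs{\nu_j}_p<c_j,\qquad\abs{\langle\mu-\nu_j,\varphi\rangle}<\eta_j/2\quad\text{whenever }\abs\varphi\le1,\ \Lip\varphi\le\Lambda_j .
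\end{equation}

\emph{Proof of (2).} If $\abs\varphi\le1$ and $\Lip\varphi\le\Lambda_0$, then $\abs{\langle\mu,\varphi\rangle-\varphi(y)}<1/2$. So every $0$-test is positive at $y$.

\emph{Proof of (3).} Tests at points more than $4\sigma_j$ apart are positive on disjoint sets. By \eqref{eq: nu}, $\nu_j$ has variation greater than $\eta_j/2$ on each of these sets. Its total variation is at most $c_j^{1/p}$, so there are at most $N_j$ of them.

\emph{Proof of (1).} We construct $j$-tests $\varphi_j$ with $\varphi_0\ge\varphi_1\ge\cdots$. Any point where $\varphi_J>0$ then lies in $H_0(\mu)\cap\dots\cap H_J(\mu)$. By the estimate used for (2), $\varphi_0=(1-\norm{\cdot-y}/\sigma_0)_+$ is a $0$-test.

Let $\varphi=\varphi_{j-1}$ be given. By \eqref{eq: nu}, $\abs{\langle\nu_j,\varphi\rangle}>3\eta_{j-1}/4$. Let $s_1,\dots,s_k$ be the atoms of $\nu_j$ of absolute mass greater than $a_j$. Then $k\le k_j$, and the remaining atoms have total variation at most $a_j^{1-p}c_j\le\eta_{j-1}/4$. Put
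\[
\chi_0=0,\qquad\chi_i=\max_{l\le i}\big(1-\norm{\cdot-s_l}/\sigma_j\big)_+ .
\]
Since $\chi_k=1$ at every $s_i$, we have $\abs{\langle\nu_j,\varphi\chi_k\rangle}>\eta_{j-1}/2$. Hence, for some $i$, the function $\varphi_j=\varphi\cdot(\chi_i-\chi_{i-1})$ satisfies
\[
\abs{\langle\nu_j,\varphi_j\rangle}>\frac{\eta_{j-1}}{2k_j}=4\eta_j .
\]
It vanishes outside $B(s_i,\sigma_j)$, it satisfies $0\le\varphi_j\le\varphi$, and $\Lip\varphi_j\le\Lambda_{j-1}+2/\sigma_j=\Lambda_j$. By \eqref{eq: nu}, it is a $j$-test for $\mu$.
\end{proof}

\end{document}
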